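\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\HC}{\mathcal{H}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\emd}{\tilde{\mathfrak{D}}}
\newcommand{\rad}{\hat{\mathfrak{R}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Uniform Convergence Bounds for Arbitrary Families\\ of Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanford, Cousins and Upfal bounded the supremum deviation of a finite family of unbounded functions by its empirical maximum discrepancy (EMD) and its largest variance, in the limit of infinite sample size. We prove such a bound for finite samples and for families of any size, with no envelope or entropy condition. The deviation exceeds twice the EMD by at most an explicit sub-Gaussian term, which involves only the largest true and sample variances. Under a Lindeberg condition on the individual functions, the largest sample variance $\hs^2$ suffices, and the term becomes $\hs\sqrt{(10+o(1))\log(2/\delta)/m}$. Both the factor $2$ and the constant $10$ are optimal. For finite and Donsker families we also determine the exact asymptotic constants, and lower the coefficient of the EMD from $\sqrt2$ to the optimal value $1$.
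\end{abstract}

\section{Introduction}

A codec chosen for its performance on a sample of audio will usually perform somewhat worse on new audio, and the same is true of any model or algorithm selected from data. \emph{Uniform convergence bounds} limit this loss. The most useful ones are computed from the sample, so that many similar candidates cost little more than one. They are usually proved for quality measures with a known, bounded range. Running times and reconstruction errors may have no useful range, and bounded measures often vary over only a small part of theirs.

For this reason Sanford, Cousins and Upfal \cite{scu} proposed a bound for unbounded functions, based on variances and on the \emph{empirical maximum discrepancy} (EMD) of Bartlett, Boucheron and Lugosi \cite{bbl}. Their theorem fixes a finite family and lets the sample size tend to infinity. It therefore gives no guarantee at any particular sample size, and it does not reach the very large or infinite families for which the EMD has the most to gain over a union bound.

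We remove both restrictions and find the best constants. The usual route to a data-dependent bound is to show that the deviation and the complexity estimate each concentrate, and then to compare their means. Under a bound on variances alone, neither need even have a finite mean. We instead compare the two quantities directly on the sample. Their difference is controlled by just two members of the family: one is handled by independence, and the other by exchangeability. A change of measure combined with random deletion of sample points then controls the dependence between the two, and gives the optimal constant.

The paper contributes the following.
\begin{enumerate}
\item An explicit \emph{finite-sample} EMD bound with sub-Gaussian tails for \emph{every} family with bounded variances.
\item A finite-sample bound that uses only the sample variance and has the \emph{optimal leading constant}, under a Lindeberg condition that does not involve the size of the family.
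\item The exact asymptotic EMD bound for Donsker families, which implies both tail bounds of \cite[Theorem~3.1]{scu}.
\item Matching lower bounds, including a countable family of indicators for which the coefficient $\sqrt2$ fails.
\item For bounded families, the optimal constant in the classical EMD bound, and a Bernstein-type Rademacher bound whose confidence term does not depend on the complexity of the family.
\end{enumerate}

\section{Background}

We fix notation, review earlier bounds, and list the classical inequalities used in the proofs.

\subsection{The Supremum Deviation and the Empirical Maximum Discrepancy}

Throughout, $m=2n$ is even, $\bm x=(x_1,\dots,x_m)\sim\DC^m$, and $\HC$ is a nonempty family of square-integrable real functions. To avoid questions of measurability we take $\HC$ to be countable. Write $\Ex h$ for the mean of $h$ under $\DC$. For $I\subseteq[m]$ let $P_Ih\doteq|I|^{-1}\sum_{i\in I}h(x_i)$, and let $P_m\doteq P_{[m]}$.

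\begin{definition}[Supremum Deviation, EMD and Variances]
\begin{align*}
\Delta&\doteq\sup_{h\in\HC}\,(\Ex h-P_mh), &
\emd&\doteq\sup_{h\in\HC}\frac1m\sum_{i=1}^m(-1)^ih(x_i),\\
\sigma^2&\doteq\sup_{h\in\HC}\Ex(h-\Ex h)^2, &
\hs^2&\doteq\sup_{h\in\HC}\frac1{m-1}\sum_{i=1}^m(h(x_i)-P_mh)^2 .
\end{align*}
\end{definition}

For $[0,1]$-valued families, symmetrization and McDiarmid's inequality show that
\begin{equation}\label{eq:classical}
\Delta\le2\emd+3\sqrt{\frac{\log(1/\delta)}{2m}}
\end{equation}
with probability at least $1-\delta$; see \cite{bbl} and \cite[Theorem~2.1]{scu}. For finite families of unbounded functions, Theorem~3.1 of \cite{scu}, with its plug-in variance $2\hs^2$, reads
\begin{equation}\label{eq:scu}
\limsup_{m\to\infty}\Prb\left(\Delta>\sqrt2\,\emd+\hs\sqrt{\frac{(12+8\sqrt2)\log(2/\delta)}{m}}\right)\le\delta .
\end{equation}
Here $12+8\sqrt2\approx23.3$, and the two-tailed version has $\log(3/\delta)$. That theorem also asserts that $\Delta$ and $\emd$ are asymptotically Gaussian, and deduces \eqref{eq:scu} from this. The assertion fails in general: for $\HC=\{h,-h\}$ both limits are absolute values of Gaussians. The tail bounds are nevertheless true, and follow from our results.

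\subsection{On Variance-Sensitive Bounds}

For bounded families, Bartlett, Bousquet and Mendelson \cite{bbm} obtain data-dependent bounds by combining Bousquet's inequality \cite{bousquet} with concentration of Rademacher averages. The closest successors of \eqref{eq:scu} are the centralized bounds of Cousins and Riondato \cite{cr}, the Monte Carlo bounds of Pellegrina \cite{pellegrina}, and the bounds of Maillard and Saumard \cite{ms} for exchangeable weights. All of these depend on the range of the functions. Besides a variance term, this approach produces a term of order $\sqrt{b\,\rad\log(1/\delta)/m}$, where $b$ is the range and $\rad$ is the complexity estimate.

For unbounded families, Panchenko \cite{panchenko} proves self-normalized concentration of the supremum about its unknown mean, with a normalizer that involves a ghost sample. Cortes, Mohri and Suresh \cite{cms} give relative deviation bounds in terms of raw moments of the loss. Eshima, Esposito and Paudice \cite[Corollary~3.14]{eep} give a one-sided bound for nonnegative losses in terms of a raw moment and the expected, rather than observed, Rademacher complexity. We know of no earlier finite-sample sub-Gaussian bound in terms of the observed EMD that assumes only $\sigma<\infty$.

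When a central limit theorem holds, the quantiles of $\Delta$ can be approximated directly, as for Donsker families \cite{gz} or for finite families whose size does not grow too fast with $m$ \cite{cckk}. Such approximations can be tighter than an EMD bound, but they restrict the complexity of the family.

\subsection{Classical Inequalities}

We use the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms \cite{blm}, and two facts underlying Bennett's inequality. First,
\begin{equation}\label{eq:bennett}
e^{\mu y}\le1+\mu y+(e^\mu-1-\mu)y^2\qquad(y\le1,\ \mu\ge0).
\end{equation}
Second, if $\log\Ex e^{\mu T}\le v(e^\mu-1-\mu)$ for all $\mu\ge0$, then $\Prb(T>\sqrt{2v\ell}+\ell/3)\le e^{-\ell}$ for all $\ell>0$. We also use the Kearns--Saul inequality \cite{ks,bk}: a Bernoulli variable $r$ with mean $\pi\in(0,\frac12)$ satisfies
\begin{equation}\label{eq:ks}
\log\Ex e^{t(r-\pi)}\le\frac{(1-2\pi)\,t^2}{4\log((1-\pi)/\pi)}\qquad(t\in\R).
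\end{equation}

Let $G$ be a standard Gaussian vector and $\Phi$ the standard normal distribution function. The \emph{Gaussian isoperimetric inequality} \cite{blm} implies that if $M$ is $1$-Lipschitz and $\Prb(M(G)\le r)\ge\Phi(a)$, then $\Prb(M(G)\le r+t)\ge\Phi(a+t)$ for $t\ge0$. If $B$ is convex and $0<\Prb(G\in B)<1$, then
\begin{equation}\label{eq:ehrhard}
y\mapsto\Phi^{-1}\big(\Prb(G+y\in B)\big)\quad\text{is concave and $1$-Lipschitz.}
\end{equation}
Concavity follows from Ehrhard's inequality \cite{ehrhard}, and the Lipschitz bound from the Neyman--Pearson lemma for a Gaussian shift.

\section{A Sharp Scale-Sensitive Uniform Convergence Theorem for Arbitrary Families}

Our main result follows. Its first two parts make no assumption on the size, entropy or envelope of $\HC$. The proof is in Appendix~\ref{app}.

\begin{theorem}[Sharp EMD Uniform Convergence Bounds]\label{thm:main}
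Suppose $0<\sigma<\infty$. Let $\delta\in(0,1)$ and $L\doteq\log(2/\delta)$.
\begin{enumerate}
\item If $m>9L$, then with probability at least $1-\delta$,
\[
\Delta\le2\emd+\max(\sigma,\hs)\sqrt{\frac{18L}{m-9L}}\;.
\]
\item There are universal constants $C,\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and
\begin{equation}\label{eq:lindeberg}
\sup_{h\in\HC}\Ex\left[(h-\Ex h)^2\,\one\left\{|h-\Ex h|>\sigma\sqrt{\eta m/L}\right\}\right]\le\eta\sigma^2,
\end{equation}
then with probability at least $1-\delta$,
\[
\Delta\le2\emd+\left(1+\frac{C}{\sqrt{\log(1/\eta)}}\right)\hs\sqrt{\frac{10L}{m}}\;.
\]
\item Suppose $\HC$ is $\DC$-Donsker, as every finite family is. Let $c\ge1$, $\delta<\frac12$ and $z_\delta\doteq\Phi^{-1}(1-\delta)$. Then
\[
\limsup_{m\to\infty}\Prb\left(\Delta>c\,\emd+z_\delta\,\hs\sqrt{\frac{1+c^2}{m}}\right)\le\delta .
\]
\end{enumerate}
Each bound also holds for $\sup_{h\in\HC}|\Ex h-P_mh|$ in place of $\Delta$, with failure probability $2\delta$.
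\end{theorem}

Part 1 assumes nothing beyond bounded variances. Part 2 removes the unknown $\sigma$ from the bound. For a fixed family whose centered squares are uniformly integrable, and for fixed $\delta$, condition \eqref{eq:lindeberg} holds with $\eta\to0$ as $m\to\infty$. If $\Ex|h-\Ex h|^q\le(\kappa\sigma)^q$ for all $h\in\HC$ and some $q>2$, then Markov's inequality gives \eqref{eq:lindeberg} with $\eta=\kappa^2(L/m)^{1-2/q}$. The constant $10+o(1)$ then holds uniformly over all such families and distributions, throughout the range $\log(2/\delta)=o(m)$.

Part 3 covers the setting of \eqref{eq:scu}. Take $c=\sqrt2$ and note that $z_{\delta/2}\le\sqrt{2L}$. This gives both tail bounds of \cite{scu}, with $6$ in place of $23.3$. The table compares bounds of the form $\Delta\le c\,\emd+s\sqrt{\Gamma L/m}$.

\begin{center}
\begin{tabular}{|l|l|l|c|c|c|}
\hline
 & Family & Sample size & $s$ & $c$ & $\Gamma$\\ \hline
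\cite{scu} & finite & $m\to\infty$ & $\hs$ & $\sqrt2$ & $23.3$\\
Part 3 & Donsker & $m\to\infty$ & $\hs$ & $1$ (optimal) & $4$ (optimal)\\
Part 1 & any & finite & $\max(\sigma,\hs)$ & $2$ (optimal) & $18/(1-9L/m)$\\
Part 2 & any, under \eqref{eq:lindeberg} & finite & $\hs$ & $2$ (optimal) & $10+o(1)$ (optimal)\\ \hline
\end{tabular}
\end{center}

The claims of optimality have the following precise meaning.

\begin{theorem}[Optimality]\label{thm:lower}\leavevmode
\begin{enumerate}
\item There are a distribution and a countable Glivenko--Cantelli family of indicators such that, for all $c<2$ and $t>0$, $\limsup_m\Prb(\Delta>c\,\emd+t/\sqrt m)=1$.
\item For all $c<1$, $t>0$ and $\delta<1$, some finite family has $\liminf_m\Prb(\Delta>c\,\emd+t\hs/\sqrt m)>\delta$.
\item For a single function of positive variance, the probability in Theorem~\ref{thm:main}(3) tends to $\delta$. In particular, if $\Gamma<2(1+c^2)$, then $\lim_m\Prb(\Delta>c\,\emd+\hs\sqrt{\Gamma L/m})>\delta$ for all small $\delta$.
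\item In Theorem~\ref{thm:main}(1), $\max(\sigma,\hs)$ cannot be replaced by a constant multiple of $\sigma$, or of $\hs$.
\end{enumerate}
\end{theorem}

Thus a bound that is valid for all families, or even for all bounded ones, must have $c\ge2$ and $\Gamma\ge2(1+c^2)\ge10$. Part 2 attains both limits at once.

\subsection{Reduction to Two Functions}\label{sec:reduction}

It suffices to prove our finite-sample bounds for finite subfamilies, keeping $\sigma$ at its value for $\HC$. Indeed, let finite families increase to $\HC$. Then $\Delta$ and every supremum on the right-hand side increase to their values for $\HC$. A sample that violates a bound for $\HC$ therefore violates it for all large subfamilies, and Fatou's lemma applies. The two-tailed statements follow by applying the bounds also to $-\HC$, with $x_{2j-1}$ and $x_{2j}$ exchanged for every $j$. This leaves $\emd$, $\sigma$ and $\hs$ unchanged.

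Let $\FC\doteq\{\Ex h-h:h\in\HC\}$, and let $O$ and $E$ be the sets of odd and even indices. With $S(I)\doteq\sup_{f\in\FC}P_If$, we have
\[
\Delta=S([m]),\qquad 2\emd=\sup_{f\in\FC}\,(P_Of-P_Ef).
\]
For finite $\FC$, let $f_I$ attain $S(I)$, with ties broken by a fixed order. Then $f_I$ is a symmetric function of $(x_i)_{i\in I}$. Put $g\doteq f_O$ and $f^*\doteq f_{[m]}$.

\begin{lemma}[Two-Function Inequality]\label{lem:two}
For every sample,
\[
\Delta-2\emd\le S([m])-S(O)+P_Eg\le(P_mf^*-P_Of^*)+P_Eg .
\]
\end{lemma}
\begin{proof}
We have $2\emd\ge P_Og-P_Eg=S(O)-P_Eg$, and $S(O)\ge P_Of^*$.
\end{proof}

The function $g$ is independent of the even half of the sample, so $P_Eg$ is conditionally an average of independent centered variables. The function $f^*$ depends on the whole sample, but not on its order, so $P_mf^*-P_Of^*$ is the error of sampling without replacement from a single list of numbers. The size of $\HC$ enters neither term.

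Both devices are classical. The first is used in ghost-sample symmetrization, and the second in showing that the supremum deviation is a reverse submartingale \cite[Sections~2.3--2.4]{vw}. Here they are applied together to the observed EMD.

\subsection{Bounded Families}

The same reduction improves the standard bounds for bounded functions. Let
\[
\rad\doteq\Ex_{\bm s}\sup_{h\in\HC}\frac1m\sum_{i=1}^ms_ih(x_i)
\]
be the empirical Rademacher average, where $\bm s$ is uniform on $\{\pm1\}^m$.

\begin{theorem}[Bounds for Bounded Families]\label{thm:bounded}
Suppose every $h\in\HC$ takes values in $[0,1]$, and let $\ell\doteq\log(1/\delta)$. Each of the following holds with probability at least $1-\delta$:
\[
\Delta\le2\emd+\sqrt{\frac{5\ell}{2m}}\,,\qquad\qquad
\Delta\le2\rad+2\sigma\sqrt{\frac{\ell}{m}}+\frac{2\ell}{3m}\,.
\]
\end{theorem}

\begin{proof}
We may assume $\HC$ is finite. Since $S([m])\le\frac12(S(O)+S(E))$, Lemma~\ref{lem:two} gives
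\[
\Delta-2\emd\le\left(\tfrac12S(E)+P_Eg\right)-\tfrac12S(O).
\]
Given the odd half, the term in parentheses has mean $\frac12\Ex S(E)=\frac12\Ex S(O)$, and has differences bounded by $3/m$ in each even point. The last term has differences bounded by $1/m$ in each odd point. Apply the exponential-moment form of McDiarmid's inequality to the even half and then to the odd half. For $\mu\ge0$ this yields
\[
\log\Ex e^{\mu(\Delta-2\emd)}\le\frac{\mu^2}{8}\cdot\frac{(9+1)n}{m^2}=\frac{5\mu^2}{8m},
\]
and the first bound follows.

For the second, write $f=\Ex h-h$ and
\[
\sum_is_ih(x_i)=\Big[\Ex h\sum_is_i+\sum_{i:s_i=-1}f(x_i)\Big]-\sum_{i:s_i=1}f(x_i).
\]
Choose $h$ to maximize the bracket, and let $T_{\bm s}$ be the last sum for this choice. For fixed $h$ the bracket averages over $\bm s$ to $\frac m2P_mf$, so its maximum averages to at least $\frac m2\Delta$. Hence $\frac m2(\Delta-2\rad)\le\Ex_{\bm s}T_{\bm s}$.

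Given $\bm s$ and the points with $s_i=-1$, the summands of $T_{\bm s}$ are independent and centered, are at most $1$, and have variance at most $\sigma^2$. Put $\beta=\sigma^2(e^\mu-1-\mu)$. By Jensen's inequality and \eqref{eq:bennett},
\[
\Ex\exp(\mu\,\Ex_{\bm s}T_{\bm s})\le\Ex_{\bm s}(1+\beta)^{|\{i:s_i=1\}|}=(1+\beta/2)^m\le e^{m\beta/2}.
\]
Therefore $\Ex_{\bm s}T_{\bm s}\le\sigma\sqrt{m\ell}+\ell/3$ with probability at least $1-\delta$.
\end{proof}

The first bound replaces the $3$ in \eqref{eq:classical} by $\sqrt5$. This is optimal, by Theorem~\ref{thm:lower}(3) applied to a fair coin. The second has no term $\sqrt{\rad\ell/m}$, although its variance term is $\sqrt2$ times that of Bousquet's inequality. Its confidence term is of smaller order than the usual one whenever $\rad\gg\sigma^2+\ell/m$.

\section{Codec Selection Algorithms}

The Global Sampling algorithm of \cite{scu} takes a family $\HC$ of codecs and a finite set $\mathcal C$ of criteria. Its guarantees rest on simultaneous confidence intervals for the means of $c\circ h$, for $c\in\mathcal C$ and $h\in\HC$. Let $\emd_c$, $\sigma_c$ and $\hs_c$ refer to the family $c\circ\HC$.

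\begin{corollary}[Finite-Sample Intervals for Global Sampling]
Let $L\doteq\log(5|\mathcal C|/\delta)<m/9$. If $c$ takes values in $[0,1]$, put $s_c\doteq\hs_c+\sqrt{2L/(m-1)}$. Otherwise suppose a bound $\sigma_c\le\bar\sigma_c$ is known, and put $s_c\doteq\max(\bar\sigma_c,\hs_c)$. With probability at least $1-\delta$, for all $c\in\mathcal C$ and $h\in\HC$,
\[
|\Ex(c\circ h)-P_m(c\circ h)|\le2\emd_c+s_c\sqrt{\frac{18L}{m-9L}}\;.
\]
\end{corollary}
\begin{proof}
Criteria with $\sigma_c=0$ are trivial. For the others, the two-tailed form of Theorem~\ref{thm:main}(1) fails with probability at most $4e^{-L}$. For one $[0,1]$-valued function, the true standard deviation exceeds the sample standard deviation by more than $\sqrt{2L/(m-1)}$ with probability at most $e^{-L}$ \cite[Theorem~10]{mp}. Applying this to functions whose variances approach $\sigma_c^2$ gives $\Prb(\sigma_c>s_c)\le e^{-L}$. Take a union bound over $\mathcal C$.
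\end{proof}

For Progressive Sampling with Pruning, apply the corollary to each fresh batch and the surviving codecs, with $\delta$ divided by the number of batches. Both algorithms thus obtain variance-sensitive intervals that are valid at the sample size actually used.

\section{Discussion and Open Questions}

Once the coefficient of the EMD is $2$, an arbitrary family satisfying \eqref{eq:lindeberg} needs the same sub-Gaussian constant as a single function. We have not computed $C$ and $\eta_0$, and our estimate approaches the constant $10$ only logarithmically in $\eta$. Part 1 of Theorem~\ref{thm:main} is therefore the one suited to numerical use. Without \eqref{eq:lindeberg}, the best leading constant in part 1 lies between $10$ and $18$, and we do not know its value.

A second question concerns averaging. The EMD uses one split of the sample, and averaging over $k$ random splits should reduce the confidence term. For a single function, the constant $10$ becomes $2(1+4/k)$. It is open whether this value is valid for all families when $k>1$.

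\appendix
\section{Proofs}\label{app}

We keep the notation of Section~\ref{sec:reduction}. In the first three subsections $\FC$ is finite.

\subsection{Exchangeable Sums}

The following lemma is a variant of Barber's inequality \cite[Theorem~3.1]{barber}, and we include a proof for completeness. For $N\ge2$ put $\rho_N\doteq1+\frac1{N-1}\sum_{j=1}^{N-1}\frac1j\le2$.

\begin{lemma}\label{lem:exch}
Let $(a_1,\dots,a_N)$ be exchangeable with average $\bar a$, and suppose $\sum_i(a_i-\bar a)^2\le A$ almost surely. For every fixed $I\subseteq[N]$ and $t\in\R$,
\[
\log\Ex\exp\Big(t\sum_{i\in I}(a_i-\bar a)\Big)\le\rho_NAt^2/8 .
\]
\end{lemma}
\begin{proof}
By exchangeability we may take $a$ deterministic and $I$ uniformly random of the given size. Let $b_i=\one\{i\in I\}$, and let $\bar a_j$ and $\bar b_j$ be the averages of the first $j$ entries. Induction on $N$ gives
\[
\sum_{i=1}^N(a_i-\bar a_N)\,b_i=\sum_{j=2}^N(a_j-\bar a_{j-1})(b_j-\bar b_j).
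\]
Reveal $b_N,b_{N-1},\dots$ in this order. Given $b_{j+1},\dots,b_N$, the value $\bar b_j$ is known, and it is the conditional mean of $b_j$. Hoeffding's lemma therefore bounds the logarithm in the statement by $\frac{t^2}8\sum_j(a_j-\bar a_{j-1})^2$.

The logarithm does not depend on the order of the $a_i$, so we may average this bound over all orders. The average of $(a_j-\bar a_{j-1})^2$ is $\frac{j}{j-1}\cdot\frac1{N-1}\sum_i(a_i-\bar a)^2$. Summing over $j$ proves the lemma.
\end{proof}

We repeatedly use the following fact. A sum of squared deviations from the average does not increase if points are removed, or if a $1$-Lipschitz map is applied to all values. Hence for $f\in\FC$, nonempty $I\subseteq[m]$ and $1$-Lipschitz $\chi$,
\begin{equation}\label{eq:ss}
\sum_{i\in I}\big(\chi(f(x_i))-P_I(\chi\circ f)\big)^2\le(m-1)\hs^2 .
\end{equation}

For $O\subseteq J\subseteq[m]$ with $|J|\ge2$, define
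\[
s_J^2\doteq\frac1{m-1}\sum_{i\in J}(f_J(x_i)-P_Jf_J)^2,\qquad X_J\doteq\frac{\sqrt m\,(P_Jf_J-P_Of_J)}{s_J},
\]
with the convention $0/0=0$. Since $s_J\le\hs$ and $S(O)\ge P_Of_J$,
\begin{equation}\label{eq:XJ}
\sqrt m\,(S(J)-S(O))\le\hs\,(X_J)_+ .
\end{equation}
Suppose $(x_i)_{i\in J}$ is i.i.d. Then the variables $(f_J(x_i)-P_Jf_J)/s_J$, $i\in J$, are exchangeable, sum to zero, and have sum of squares at most $m-1$. Their sum over $O$ is $-\frac{\sqrt m}2X_J$. Lemma~\ref{lem:exch} gives
\begin{equation}\label{eq:mgf}
\log\Ex e^{tX_J}\le\frac{m-1}m\,\rho_{|J|}\,\frac{t^2}2 .
\end{equation}
For $J=[m]$ we have $\frac{m-1}m\rho_m\le1+\frac{\log m}m\le1.4$.

\subsection{The Explicit Finite-Sample Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
We control $T\doteq\sqrt m\,P_Eg$ using two influence functions, in the manner of Catoni \cite{catoni}. For $y\in\R$ let $\tilde y=\min(y_+,2)$, and set
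\[
\phi_1(y)=2y-y\tilde y+\tilde y^2/2,\qquad\phi_2(y)=\tilde y^2/2 .
\]
Since $(uy-\tilde y)^2\ge0$,
\begin{equation}\label{eq:interp}
2uy-u^2y^2/2\le u\,\phi_1(y)+(1-u)\,\phi_2(y)\qquad(0\le u\le1).
\end{equation}

We claim that $e^{\phi_1(y)}\le1+2y+2y^2$. For $y\le0$ this is the second-order Taylor bound on $e^{2y}$. On $[0,2]$, the function $\log(1+2y+2y^2)-2y+y^2/2$ starts at $0$ and has derivative $y(1-2y+2y^2)/(1+2y+2y^2)\ge0$. For $y\ge2$, $\phi_1$ is constant. This proves the claim. Also $e^{\phi_2(y)}\le1+4\phi_2(y)\le1+2y^2$, because $\phi_2\in[0,2]$.

For $i\in E$ let $y_i=g(x_i)\sqrt{L/m}/\sigma$. Given the odd half, these variables are independent and centered, with second moments at most $L/m$. So $\Ex\exp\sum_{i\in E}\phi_j(y_i)\le(1+2L/m)^n\le e^L$ for $j=1,2$. It follows that
\[
A\doteq\max_{j=1,2}\sum_{i\in E}\phi_j(y_i)\ge0\quad\text{satisfies}\quad\Ex e^A\le2e^L .
\]
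Let $X=X_{[m]}$. By \eqref{eq:mgf}, $\Ex e^{\sqrt LX_+}\le1+e^{0.7L}\le2e^{0.7L}$. The Markov and Cauchy--Schwarz inequalities give
\[
\Prb\big(\sqrt LX_++A>3.7L\big)\le e^{-1.85L}\,(2e^{0.7L})^{1/2}(2e^L)^{1/2}=2e^{-L}=\delta .
\]
Work outside this event, and put $\tau=A/L+\frac12$. Then $X_+/\sqrt L+\tau\le4.2$.

Let $s=\max(\sigma,\hs)$, and define $v>0$ by $v^2=\max\big(\sigma^2,\frac1m\sum_{i\in E}g(x_i)^2\big)$. Take $u=\sigma/v$, so that $\sum_i2uy_i=T\sqrt L/v$ and $\sum_iu^2y_i^2\le L$. Summing \eqref{eq:interp} over $E$ gives $T\le\tau v\sqrt L$. By \eqref{eq:ss},
\[
\sum_{i\in E}g(x_i)^2\le m\hs^2+n(P_Eg)^2=m\hs^2+T^2/2,
\]
so $v^2\le s^2+T^2/(2m)$. If $T>0$, then $T^2\le\tau^2Ls^2+9LT^2/m$, because $\tau^2\le18$. In either case $T\le\tau s\sqrt{L/(1-9L/m)}$. Lemma~\ref{lem:two} and \eqref{eq:XJ} now give
\[
\Delta-2\emd\le\frac{\hs X_++T}{\sqrt m}\le4.2\,s\sqrt{\frac L{m-9L}},
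\]
and $4.2^2<18$.
\end{proof}

\subsection{The Optimal Constant}

The two terms in Lemma~\ref{lem:two} have scales $\hs/\sqrt m$ and $\sqrt2\,\sigma/\sqrt m$. Bounding them separately leads at best to the constant $2(1+\sqrt2)^2>10$. We instead absorb the second term into a change of measure. This destroys exchangeability, which we restore by deleting a small fraction of the even half through rejection sampling. The effect of the deletion supplies the cross term between the two.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Scale so that $\sigma=1$. We may assume that the finite family $\FC$ contains a function $f_0$ with $\Ex f_0^2\ge1-\eta$. Put
\[
K=\sqrt{\eta m/L},\qquad\omega=1/\sqrt{\log(1/\eta)},\qquad\lambda=\sqrt{2L/5}.
\]
All constants in $\mathcal O(\cdot)$ are universal, and $\eta_0$ is taken sufficiently small. Condition \eqref{eq:lindeberg} implies $1\le K^2+\eta$, so $K^2\ge\frac12$. Since $L\ge\log2$, we have
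\[
K\sqrt{L/m}=\sqrt\eta\le\omega,\qquad L/m\le2\eta,\qquad m\ge1/(3\eta).
\]
In particular $\rho_N=1+\mathcal O(\omega)$ for all $N\ge n$.

Call an event \emph{likely} if it fails with probability at most $e^{-12L}$. Steps 1--3 use nine likely events, and the numbered estimates below hold on their intersection.

For $f\in\FC$, let $\bar f$ be obtained by clipping $f$ to $[-K,K]$ and then subtracting the mean. Then $|\bar f|\le2K$, $\Ex\bar f^2\le1$ and $\Ex(f-\bar f)^2\le\eta$. Both $\bar f$ and $f-\bar f$ are centered, and both are $1$-Lipschitz functions of $f$.

\medskip\noindent\emph{Step 1: variances.}
The variable $\bar f^2$ is bounded by $4K^2$ and has variance at most $4K^2$. Also $\Ex\bar f_0^2\ge1-\mathcal O(\sqrt\eta)$. By the inequalities of Bernstein and Hoeffding, the three events
\[
P_m\bar f_0^2\ge1-\mathcal O(\sqrt\eta),\qquad|P_m\bar f_0|\le\mathcal O(\sqrt\eta),\qquad P_E\bar g^2\le1+\mathcal O(\sqrt\eta)
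\]
are likely. For the third we condition on the odd half. Using \eqref{eq:ss}, we obtain
\begin{equation}\label{eq:var}
\hs\ge1-\mathcal O(\omega),\qquad P_E\bar g^2\le1+\mathcal O(\omega).
\end{equation}

\medskip\noindent\emph{Step 2: large values of $g$.}
We count the large terms and apply Cauchy--Schwarz to them, as is usual for self-normalized sums \cite{shao}. For $i\in E$ let $z_i=(g-\bar g)(x_i)\sqrt{L/m}$. Given the odd half, these variables are independent and centered, with second moments at most $\eta L/m$.

Take $\mu=\log(1/\eta)=\omega^{-2}$. By \eqref{eq:bennett} and Chebyshev's inequality respectively, $e^{\mu\min(z_i,1)}$ and $e^{\mu\one\{z_i>1\}}$ have conditional means at most $1+L/m$. Hence the two events
\[
\sum_{i\in E}\min(z_i,1)\le13\omega^2L,\qquad k\doteq|\{i\in E:z_i>1\}|\le13\omega^2L
\]
are likely. The second implies $k\le n/2$. Let $U=\sum_{i\in E}(z_i-1)_+$. By Cauchy--Schwarz and \eqref{eq:ss},
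\[
U^2\le k\sum_{i\in E}(z_i-1)_+^2\le k\,(L\hs^2+U^2/n),
\]
so $U\le\hs\sqrt{2kL}$. Therefore
\[
\sqrt m\,P_E(g-\bar g)=\frac2{\sqrt L}\sum_{i\in E}z_i\le\mathcal O(\omega)(1+\hs)\sqrt L .
\]
Define $Y=\sqrt m\,P_E\bar g$ and, when $\hs>0$, $X=\sqrt m\,(S([m])-S(O))/\hs$. Lemma~\ref{lem:two} and \eqref{eq:var} give
\begin{equation}\label{eq:goal}
\sqrt m\,(\Delta-2\emd)/\hs\le(1+\mathcal O(\omega))(X_++Y_+)+\mathcal O(\omega)\lambda .
\end{equation}

\medskip\noindent\emph{Step 3: deletion.}
Let $\theta=2\lambda/\sqrt m$ and $\varepsilon=2K\theta=\mathcal O(\sqrt\eta)$. For $i\in E$ define
\[
w_i=1+\theta\bar g(x_i)\in[1-\varepsilon,1+\varepsilon],\qquad\pi_i=1-\frac{1-\varepsilon}{w_i}\in[0,2\varepsilon].
\]
Given $\bm x$, draw independent Bernoulli variables $r_i$ with means $\pi_i$. Let $J=[m]\setminus\{i\in E:r_i=1\}$. By Hoeffding's inequality, $|J|\ge(1-\mathcal O(\sqrt\eta))m$ is likely.

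Let $a_i=(f^*(x_i)-P_mf^*)/\hs$ for $i\in[m]$. These variables are exchangeable, with $\sum_ia_i=0$ and $\sum_ia_i^2\le m$. We have
\[
S(J)\ge P_Jf^*=S([m])-\frac{\hs}{|J|}\sum_{i\in E}r_ia_i .
\]
With \eqref{eq:XJ}, this gives
\begin{equation}\label{eq:delete}
X\le(X_J)_++\frac{\sqrt m}{|J|}\sum_{i\in E}r_ia_i .
\end{equation}
Write $\pi_i=\varepsilon+\theta u_i$, where $u_i=(1-\varepsilon)\bar g(x_i)/w_i$. Then $|u_i|\le|\bar g(x_i)|\le2K$, and
\[
\sum_{i\in E}r_ia_i=\sum_{i\in E}(r_i-\pi_i)a_i+\varepsilon\sum_{i\in E}a_i+\theta\sum_{i\in E}u_ia_i .
\]
We bound the three terms in turn.

Since $\pi_i=\mathcal O(\sqrt\eta)$, inequality \eqref{eq:ks} gives $\log\Ex[e^{t(r_i-\pi_i)}\mid\bm x]\le\mathcal O(\omega^2)t^2$; this is trivial if $\pi_i=0$. So it is likely that the first term is at most $\mathcal O(\omega)\sqrt{mL}$. By Lemma~\ref{lem:exch}, it is likely that the second is at most $\mathcal O(\varepsilon)\sqrt{mL}$.

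For the third, let $\psi_i=\min(a_i^2/2,\,2K|a_i|)$, so that $u_ia_i\le u_i^2/2+\psi_i$. The vector $(\psi_i)_{i\in[m]}$ is exchangeable, with $\sum_i\psi_i\le m/2$ and $\sum_i\psi_i^2\le4K^2m$. By Lemma~\ref{lem:exch}, it is likely that
\[
\sum_{i\in E}\psi_i\le m/4+\mathcal O(K\sqrt{mL})=(1+\mathcal O(\sqrt\eta))\,m/4 .
\]
By \eqref{eq:var}, also $\sum_{i\in E}u_i^2/2\le(1+\mathcal O(\omega))\,m/4$. The third term is therefore at most $(1+\mathcal O(\omega))\theta m/2=(1+\mathcal O(\omega))\lambda\sqrt m$. Substituting the three bounds in \eqref{eq:delete},
\begin{equation}\label{eq:drift}
X_+\le(X_J)_++(1+\mathcal O(\omega))\lambda .
\end{equation}

\medskip\noindent\emph{Step 4: change of measure.}
Let $W=\prod_{i\in E}w_i$. Given the odd half, $W$ has mean $1$. Let $\mathbb Q$ be the probability measure with density $W$ with respect to the joint law of $\bm x$ and $(r_i)$. Under $\mathbb Q$ the odd half still has law $\DC^n$. Given the odd half, the pairs $(x_i,r_i)$, $i\in E$, are independent under $\mathbb Q$. Since $w_i(1-\pi_i)=1-\varepsilon$, every measurable set $B$ satisfies
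\[
\mathbb Q\big(x_i\in B,\ r_i=0\mid(x_j)_{j\in O}\big)=(1-\varepsilon)\,\DC(B).
\]
The right-hand side does not depend on the odd half. Hence, under $\mathbb Q$ and conditionally on $J$, the points $(x_i)_{i\in J}$ are i.i.d.\ with law $\DC$. Since $|J|\ge n$, inequality \eqref{eq:mgf} gives
\[
\Ex\big[We^{\lambda X_J}\big]=\Ex_{\mathbb Q}\,e^{\lambda X_J}\le e^{(1+\mathcal O(\omega))\lambda^2/2}.
\]

Recall that $L=\frac52\lambda^2$. Apply Markov's inequality to the last display, to $\Ex W=1$, and to \eqref{eq:mgf} for the full sample. For small $\eta_0$, the three inequalities
\[
\log W+\lambda X_J\le(3+\mathcal O(\omega))\lambda^2,\qquad\log W\le3\lambda^2,\qquad X_{[m]}\le5\lambda
\]
fail with probabilities at most $e^{-L}$, $e^{-6L/5}$ and $e^{-9L/2}$ respectively. As $L\ge\log2$, they hold together with the nine likely events except with probability at most
\[
e^{-L}\big(1+2^{-1/5}+2^{-7/2}+9\cdot2^{-11}\big)<2e^{-L}=\delta .
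\]

Suppose all twelve events hold. For $|y|\le\varepsilon$ we have $\log(1+y)\ge y-(1+\mathcal O(\varepsilon))y^2/2$. Also $\theta\sum_{i\in E}\bar g(x_i)=\lambda Y$ and $\theta^2n/2=\lambda^2$. By \eqref{eq:var},
\[
\log W\ge\lambda Y-(1+\mathcal O(\omega))\lambda^2 .
\]
The first two of the three inequalities now give $(X_J)_++Y\le(4+\mathcal O(\omega))\lambda$. By \eqref{eq:drift}, $X_++Y\le(5+\mathcal O(\omega))\lambda$. The third inequality and \eqref{eq:XJ} give $X_+\le5\lambda$. Thus $X_++Y_+\le(5+\mathcal O(\omega))\lambda$, whatever the sign of $Y$. Since $5\lambda=\sqrt{10L}$, the result follows from \eqref{eq:goal}.
\end{proof}

\subsection{Donsker Families}

\begin{lemma}\label{lem:gauss}
Let $Z$ be the almost surely finite supremum of a countable centered Gaussian process with variances at most $1$, and let $Z'$ be an independent copy. For $c\ge1$ and $t>0$,
\[
\Prb\big(Z-cZ'>t\sqrt{1+c^2}\big)\le1-\Phi(t).
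\]
\end{lemma}
\begin{proof}
By almost sure approximation and Fatou's lemma, we may take $Z=M(G)$, where $M(y)=\max_{j\le k}\langle v_j,y\rangle$ and all $v_j$ are nonzero. Scaling up only enlarges the event, so assume $\max_j\|v_j\|=1$. Then $M$ is $1$-Lipschitz and $Z$ has no atoms. Let $a(r)=\Phi^{-1}(\Prb(Z\le r))$, so that $a(r)\le r$ and $a(Z)$ is standard normal. We claim that
\begin{equation}\label{eq:dilation}
a(r/c)\le a(r)/c\qquad(r\in\R).
\end{equation}

If $a(r/c)>0$, then $r>0$, and isoperimetry gives $a(r)\ge a(r/c)+(c-1)r/c\ge c\,a(r/c)$. This case is an instance of the Landau--Shepp inequality \cite{ls}. If $a(r/c)\le0\le a(r)$, there is nothing to prove. If $a(r)=-\infty$, then $B=\{M\le r\}$ is a null set, and so is $B/c=\{M\le r/c\}$.

It remains to treat $-\infty<a(r)<0$. By \eqref{eq:ehrhard}, there is a vector $\xi$ with $\|\xi\|\le1$ such that $\Prb(G+y\in B)\le\Phi(a(r)+\langle\xi,y\rangle)$ for all $y$. Let $G'$ be an independent copy of $G$. Since $cG$ has the law of $G+\sqrt{c^2-1}\,G'$,
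\[
\Prb(cZ\le r)\le\Ex\,\Phi\big(a(r)+\sqrt{c^2-1}\,\langle\xi,G'\rangle\big)=\Phi\left(\frac{a(r)}{\sqrt{1+(c^2-1)\|\xi\|^2}}\right)\le\Phi(a(r)/c).
\]
This proves \eqref{eq:dilation}.

It follows that $\Prb(cZ'\le Z)\le\Ex\,\Phi(a(Z)/c)=\frac12$. The function $M(y)-cM(y')$ is $\sqrt{1+c^2}$-Lipschitz in $(y,y')$, and at $(G,G')$ it is nonpositive with probability at least $\frac12$. Isoperimetry completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Scale so that $\sigma=1$. The processes $\sqrt n\,P_O$ and $\sqrt n\,P_E$ converge jointly in $\ell^\infty(\FC)$ to independent copies $U,V$ of a tight centered Gaussian process. Hence
\[
(\sqrt m\,\Delta,\ \sqrt m\,\emd)\ \leadsto\ (Z,Z')\doteq\left(\sup_{\FC}\frac{U+V}{\sqrt2},\ \sup_{\FC}\frac{U-V}{\sqrt2}\right).
\]
The processes $(U\pm V)/\sqrt2$ are again independent copies of $U$. The law of large numbers for each single function gives $\liminf_m\hs\ge1$ almost surely. For $0<t<z_\delta$, the portmanteau theorem and Lemma~\ref{lem:gauss} therefore bound the limit superior in the statement by $1-\Phi(t)$. Let $t\uparrow z_\delta$.
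\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} We repeat, at a sequence of scales, the familiar example of all subsets of a large set. Recursively define disjoint finite sets $B_k$ by
\[
A_k=1+\sum_{j<k}|B_j|,\qquad m_k=k^24^kA_k,\qquad|B_k|=km_k .
\]
Let $\DC$ spread mass $2^{-k}$ uniformly over $B_k$, and let $\HC$ consist of the indicators of all finite subsets of $\bigcup_kB_k$. This family is Glivenko--Cantelli by Scheff\'e's lemma.

Take $m=m_k$, $T=\bigcup_{j\ge k}B_j$ and $p=\DC(T)=2^{1-k}$. The sampled points of $T$ have total mass at most $p/k$. Finite sets of unsampled points therefore show that $\Delta\ge p(1-1/k)$. On the other hand,
\[
0\le2\emd\le P_E\one_T+\sum_{y\notin T}\big|P_E\one_{\{y\}}-P_O\one_{\{y\}}\big| .
\]
By Cauchy--Schwarz, the expected absolute difference between the right-hand side and $p$ is at most $\sqrt{1/n}+\sqrt{2A_k/n}=\mathcal O(p/k)$. Also $1/\sqrt m=\mathcal O(p/k)$. For $c<2$, it follows that $\Prb(\Delta>c\,\emd+t/\sqrt m)\to1$ as $k\to\infty$.

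\emph{Part 2.} Let $\HC$ consist of the coordinates of a standard Gaussian vector in $\R^N$. Then $\sqrt m\,\Delta$ and $\sqrt m\,\emd$ are independent maxima $Z,Z'$ of $N$ standard normals. For $c<1$, $Z-cZ'\to\infty$ in probability as $N\to\infty$. Fix $N$ with $\Prb(Z-cZ'>2t)>\delta$, and use that $\hs\to1$ as $m\to\infty$.

\emph{Part 3.} For a single function, $Z$ and $Z'$ in the proof of Theorem~\ref{thm:main}(3) are independent standard normals. So $\sqrt m\,(\Delta-c\,\emd)/\hs\leadsto\mathcal N(0,1+c^2)$. The second claim follows because $z_\delta^2/L\to2$ as $\delta\to0$.

\emph{Part 4.} Let $B$ have probability $p$. For $\HC=\{\one_B\}$, no sample point lies in $B$ with probability $(1-p)^m$, which tends to $1$ as $p\to0$. On that event $\Delta=p>0$, while $\emd=\hs=0$. So $\hs$ alone does not suffice.

Now take $\HC=\{-\one_B\}$, $\delta<\frac18$, $m\ge18L$ and $p=4\delta/m$. With probability $np(1-p)^{m-1}\ge2\delta(1-4\delta)>\delta$, exactly one sample point lies in $B$ and its index is even. On that event $\Delta-2\emd\ge2/m$. But $\sigma\sqrt{L/(m-9L)}\le\sqrt{8\delta L}/m$, and $\delta L\to0$ as $\delta\to0$. So no constant multiple of $\sigma$ suffices.
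\end{proof}

\end{document}
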